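\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bV}{\overline{V}}
\newcommand{\bL}{\overline{L}}
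\newcommand{\tO}{\widetilde{O}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\term}{\textbf{\upshape term}}
\newcommand{\regterm}{\textbf{\upshape ftrl-reg}}
\newcommand{\biasterm}{\textbf{\upshape bias}}

\title{Best of Both Worlds Policy Optimization at the Minimax Rate\\ under Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization can adapt to both adversarial and stochastic losses in tabular Markov decision processes (MDPs), but the existing guarantees deteriorate when the transitions are unknown. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes of bandit feedback, they are $\tO(\sqrt{H^4S^2AT})$ and $\tO(H^4S^2A/\Delta_{\min})$ in the two regimes. We give a policy optimization algorithm that improves these to $\tO(H\sqrt{SAT})$ and $\tO(\sum_{s}\sum_{a\neq\pi^\star(s)}H^2/\Delta(s,a))$, up to a gap-free additive term $\mathrm{poly}(H,S,A)\log^2T$. The first bound is minimax optimal. Among best-of-both-worlds algorithms, the second was previously available only with known transitions. The same algorithm has regret $\tO(\sqrt{HSAL})$ against a policy of total loss $L$, and it removes the comparator-dependent corruption term of Dann, Wei and Zimmert (2023), answering their question. The main tool is a $Q$-function estimator whose bias telescopes over episodes.
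\end{abstract}

\section{Introduction}
A policy optimization algorithm keeps one action distribution per state and improves each of them from local feedback. Such updates are cheap, and with suitable exploration bonuses they guarantee $\sqrt T$ regret in tabular MDPs, even with adversarial losses and bandit feedback \citep{luo2021}. \citet{dann2023} showed that they can also achieve the \emph{best of both worlds}: one algorithm has $\sqrt T$ regret in general and $\mathrm{polylog}(T)$ regret if the losses happen to be stochastic.

These guarantees are much weaker when the transition kernel has to be learned. Ignoring logarithms, the adversarial bound of \citet{dann2023} grows from $\sqrt{H^3SAT}$ to $\sqrt{H^4S^2AT}$, and the stochastic bound grows from $\sum_{s,a}H^2/\Delta(s,a)$ to $H^4S^2A/\Delta_{\min}$. A single nearly optimal action is thus charged $H^2S^2A$ times over. The adversarial problem taken alone was settled recently by \citet{li2026minimax} and \citet{zhang2026}, who attain the minimax rate $H\sqrt{SAT}$. Their algorithms optimize over occupancy measures and are tuned for the worst case.

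We show that one policy optimization algorithm, with no knowledge of the transitions, attains both the minimax rate $H\sqrt{SAT}$ and the sum-of-gaps rate $\sum_{s,a}H^2/\Delta(s,a)$. Its adversarial bound is moreover first-order, and its bound under corruption has the same form as with known transitions. The proof rests on an estimator whose cumulative bias is governed by the \emph{product} of the relative error of the model and the distance traveled by the policy. This lets us charge the transition error to the regret of the local learners, and that regret adapts to the environment.

\section{Related Work}
The best-of-both-worlds problem originates with \citet{bubeck2012}. We use the approach through Follow the Regularized Leader (FTRL) and self-bounding \citep{wei2018,zimmert2019,ito2021}. It was brought to MDPs by \citet{jinluo2020} and \citet{jin2021} using occupancy measures, and to policy optimization by \citet{dann2023}. \citet{li2026data,li2026policy} added data-dependent guarantees. With unknown transitions and bandit feedback, \citet{li2026policy} obtain a first-order bound $\tO(\sqrt{H^3S^2AL})$, while their stochastic bound remains $H^4S^2A\log^2(T)/\Delta_{\min}$. Without a stochastic guarantee, \citet{lee2020} obtain $\tO(\sqrt{HS^2AL})$.

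For purely adversarial losses with unknown transitions, \citet{jin2020} proved $\tO(HS\sqrt{AT})$, against a lower bound of $\Omega(H\sqrt{SAT})$ \citep{jin2018,domingues2021}. \citet{li2026closing} matched this upper bound by policy optimization. The extra $\sqrt S$ was removed under full information by \citet{tiapkin2025}, and under bandit feedback by \citet{kulkarni2026}, whose bound is $\tO(H^{5/2}\sqrt{SAT})$; see also the model-free method of \citet{levy2026}.

The two minimax algorithms are technically closest to ours. \citet{li2026minimax} truncate trajectories at rarely seen transitions, a device also found in \citet{qiao2022}. They show that a fixed relative accuracy suffices on the remaining transitions, by combining temporal-difference corrections with the slow motion of the policy. \citet{zhang2026} uses value-based corrections to make the transition error second order. Our algorithm shares these ingredients. The two papers correct the importance weights by resampling from later episodes and by splitting fixed-policy blocks, respectively. We use a telescoping identity instead, which is compatible with a separate adaptive learning rate for every state-action pair.

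For purely stochastic MDPs, optimistic algorithms incur a term $S/\Delta_{\min}$ \citep{simchowitz2019}. When optimal actions are unique, the elimination-based algorithm of \citet{xu2021} avoids it and pays $H^5/\Delta(s,a)$ per pair; see \citet{zhang2025} for a corrected treatment. Our gap-dependent term also avoids it, and pays $H^2/\Delta(s,a)$ with one more logarithmic factor.

\section{Notation and Setting}
\paragraph{Notation} We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $\tO$ hides logarithmic factors. The simplex over $\calA$ is $\triangle(\calA)$. Throughout, $\iota=\ln(SAT)$.

\subsection{MDP setting}
The state space $\calS$ is a disjoint union of layers $\calS_0=\{s_0\},\calS_1,\dots,\calS_H=\{s_H\}$. We put $S=|\calS|>H$ and $A=|\calA|\ge2$. An unknown kernel $P$ moves from each layer to the next. The letters $x,y$ denote state-action pairs, $h(x)$ is the layer of $x$, and $\pi(x)=\pi(a|s)$ for $x=(s,a)$. Sums over $s$, $x$ or $y$ exclude the terminal state. We abbreviate $\langle\pi,f\rangle_s=\sum_a\pi(a|s)f(s,a)$.

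Before episode $t\in[T]$, the environment fixes a loss $\ell_t:\calS\times\calA\to[0,1]$, which may be random and may depend on earlier episodes. The learner runs a policy $\pi_t$ from $s_0$ and sees its trajectory and the losses along it. We write $\E_t$ for the expectation given the earlier episodes and $\ell_1,\dots,\ell_t$.

\subsection{Sub-kernels and occupancy measures}
A \emph{sub-kernel} $K$ is a kernel whose rows may sum to less than one. The missing mass leads to a state $\bot$, where the episode stops. Under $K$ and $\pi$, let $\mu^{K,\pi}(s)$ and $\mu^{K,\pi}(y)$ be the probabilities of visiting $s$ and $y$. Let $\mu^{K,\pi}(y|x)$ and $\mu^{K,\pi}(y|s)$ be the probabilities of visiting $y$ when starting from $x$ and from $s$; in particular $\mu^{K,\pi}(x|x)=1$. The value functions are
\[
Q^{K,\pi}(x;\ell)=\sum_y\mu^{K,\pi}(y|x)\ell(y),\qquad V^{K,\pi}(s;\ell)=\langle\pi,Q^{K,\pi}(\cdot;\ell)\rangle_s,
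\]
with value zero at $s_H$ and $\bot$. We omit $K$ when $K=P$. For a fixed policy $\pi$, define
\[
L(\pi)=\E\Big[\sum_{t=1}^TV^{\pi}(s_0;\ell_t)\Big],\qquad \Reg(\pi)=\E\Big[\sum_{t=1}^TV^{\pi_t}(s_0;\ell_t)\Big]-L(\pi).
\]

\subsection{Adversarial versus stochastic regimes}
The \emph{adversarial} regime puts no further condition on the losses. Let $\bar n(s,a)=\E[\sum_{t=1}^T\mu^{\pi_t}(s,a)]$. In the \emph{stochastic} regime, there are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)>0$ for $a\ne\pi^\star(s)$, and a corruption level $\calC\ge0$ such that
\begin{equation}\label{eq:regime}
\Reg(\pi^\star)\ge\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)\bar n(s,a)-\calC .
\end{equation}
The learner knows none of these. The smallest gap is $\Delta_{\min}$. For i.i.d.\ losses with a unique optimal action in each state, \eqref{eq:regime} holds with $\calC=0$ and the usual gaps of the optimal $Q$-function.

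\citet{dann2023} assume that the expected excess loss of each policy $\pi$ over $\pi^\star$ in episode $t$ equals $\sum_s\sum_{a\neq\pi^\star(s)}\mu^\pi(s,a)\Delta(s,a)-\lambda_t(\pi)$. This gives \eqref{eq:regime} with their $\calC=(\E\sum_t\lambda_t(\pi_t))_+$. Their bound under unknown transitions also involves $\calC(\pi)=(\sum_t\lambda_t(\pi))_+$.

\section{Main Results and Techniques Overview}
Let $R=H^6S^8A^7\iota^2$. This quantity depends neither on the gaps nor on the corruption.

\begin{theorem}\label{thm:main}
With unknown transitions and bandit feedback, Algorithm~\ref{alg} satisfies, for every policy $\pi$,
\[
\Reg(\pi)\lesssim H\sqrt{SAT\iota^3}+R
\]
in the adversarial regime, and
\[
\Reg(\pi)\lesssim U+\sqrt{U\calC}+R,\qquad U=\sum_s\sum_{a\ne\pi^\star(s)}\frac{H^2\iota^2}{\Delta(s,a)},
\]
in the stochastic regime.
\end{theorem}

In the same setting, the leading terms of \citet{dann2023} are $\sqrt{H^4S^2AT\ln(T)\iota}$ and $U'+\sqrt{U'(\calC+\calC(\pi))}$, where $U'=H^4S^2A\ln(T)\iota/\Delta_{\min}$. Up to logarithms, we gain a factor $H\sqrt S$ in the adversarial regime and match the lower bound. As far as we know, no earlier best-of-both-worlds algorithm and no earlier policy optimization algorithm matches it. In the stochastic regime, $U$ is smaller than $U'$ by a factor of at least $H^2S$, and by $H^2S^2A$ when one small gap dominates the sum. The term $\calC(\pi)$ disappears; whether this is possible was left open by \citet{dann2023}.

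The same algorithm adapts to small losses.

\begin{theorem}\label{thm:first}
With unknown transitions and bandit feedback, Algorithm~\ref{alg} satisfies, for every policy $\pi$,
\[
\Reg(\pi)\lesssim\sqrt{HSA\,L(\pi)\,\iota^3}+HSA\iota^3+R .
\]
\end{theorem}

Up to logarithms, the leading term improves on \citet{li2026policy} by $H\sqrt S$ and on \citet{lee2020} by $\sqrt S$. It also improves by $\sqrt H$ on the first-order bound that \citet{dann2023} prove for \emph{known} transitions.

All of these comparisons concern leading terms. Our additive term $R$ has higher degree than the term $H^2S^4A^2\ln(T)\iota$ of \citet{dann2023}, so the gains appear for large $T$ or small gaps. Our bounds hold in expectation, whereas those of \citet{lee2020} and \citet{li2026minimax} hold with high probability. We next describe the two ideas behind the results.

\subsection{An estimator whose bias telescopes}\label{sec:idea1}
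Consider one pair that is visited with probability $\mu_t$, and suppose that our model puts this probability at $\nu_t$. The usual estimate $\ind_t\ell_t/\nu_t$, where $\ind_t$ indicates a visit, has bias $(1-\mu_t/\nu_t)\ell_t$. Bounding this by a confidence width in every episode is a source of the factor $S^2A$ in earlier work.

Let $m_t$ be the loss seen at the most recent visit, and use the estimate $m_t+\ind_t(\ell_t-m_t)/\nu_t$. This control variate is familiar from path-length bounds \citep{wei2018} and from SAGA \citep{defazio2014}, where it reduces variance. We use it to reduce bias. Since $m_{t+1}-m_t=\ind_t(\ell_t-m_t)$, the bias is
\[
\Big(1-\frac{\mu_t}{\nu_t}\Big)(\ell_t-m_t)=\Big(\frac1{\mu_t}-\frac1{\nu_t}\Big)\E_t[m_{t+1}-m_t].
\]
After summation by parts, only the \emph{changes} of $1/\mu_t-1/\nu_t$ matter, however the losses vary. Suppose that the model has relative error $\epsilon$ and that $\ln\pi_t$ moves by $\rho_t$. Then the change is at most $\mathrm{poly}(H)\,\epsilon\rho_t/\nu_t$. We tune the learning rates so that $\rho_t$ is at most a polynomial multiple of the exploration bonus already paid in episode $t$. For a small $\epsilon$ that does not depend on $T$, the bias therefore costs only a constant multiple of that bonus.

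\subsection{Propagating errors through the model}\label{sec:idea2}
Estimating $Q$-values by observed returns puts noise of size $H$ on each of $H$ layers, for a total second moment of $H^3$. We instead propagate one-step temporal-difference errors backward through the model, as in doubly robust policy evaluation \citep{kallus2020} and expected eligibility traces \citep{hasselt2021}. An error observed at $y$ then enters the update at an earlier pair $x$ with a weight $g(x,y)$. This weight measures how much a visit to $y$ reveals about the action taken at $x$.

An event of probability $p$ reveals only $\ln(1/p)$ nats. Accordingly, a martingale form of Chang's inequality \citep{chang2002,impagliazzo2014} shows that $\sum_xg(x,y)^2$ is logarithmic on average, whatever the horizon. This reduces the total second moment to $\tO(H^2)$. Each coordinate also keeps the factor $\pi_t(a|s)(1-\pi_t(a|s))$ that self-bounding requires.

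\section{Algorithm}
Algorithm~\ref{alg} runs log-barrier FTRL in every state, with inverse learning rates $\Lambda_t(s,a)$. Its parameters are
\[
\epsilon=\frac1{3000H^3S^2A^{5/2}},\qquad N=\frac{36\iota}{\epsilon^2},\qquad M=10^5HS^3A^2 .
\]
We have not optimized them. An episode requires a constant number of dynamic programming passes and one scalar normalization per state.

\begin{algorithm}[t]
\caption{Policy optimization with a telescoping estimator}\label{alg}
Initialize $\Lambda_1\equiv1$ and $m_1\equiv0$.\\
\For{$t=1,\dots,T$}{
For every $s$, let
\[
\pi_t(\cdot|s)=\argmin_{p\in\triangle(\calA)}\sum_a\Big\{p(a)\sum_{\tau<t}\big(Y_\tau\hQ_\tau(s,a)-B_\tau(s,a)\big)+\Lambda_t(s,a)\ln\frac1{p(a)}\Big\}.
\]\\
Compute $\hP_t$ and $\calP_t$ (Section~\ref{sec:model}), $\nu_t$ by \eqref{eq:nu}, and $Y_t$ by \eqref{eq:Y}.\\
Run $\pi_t$ and observe the trajectory and its losses.\\
Compute $\hQ_t$ by \eqref{eq:hQ} and $m_{t+1}$ by \eqref{eq:m}.\\
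Compute $\Lambda_{t+1}$ by \eqref{eq:Lambda} and $B_t$ by \eqref{eq:B}.
}
\end{algorithm}

\subsection{Transition model}\label{sec:model}
Let $n_t(x)$ count the visits to $x$ before episode $t$. Let $k_t(x)$ be the largest power of two not exceeding $n_t(x)$, or zero if $n_t(x)=0$. Let $k_t(x,s')$ count the transitions to $s'$ among the first $k_t(x)$ visits to $x$. We call the transition $(x,s')$ \emph{known} if $k_t(x,s')\ge N$. Define
\[
\hP_t(s'|x)=\begin{cases}k_t(x,s')/k_t(x)&\text{if $(x,s')$ is known,}\\0&\text{otherwise,}\end{cases}
\qquad\kappa_t(x)=\min\Big\{1,\frac{2SN}{k_t(x)}\Big\},
\]
where $\kappa_t(x)=1$ if $k_t(x)=0$. The set $\calP_t$ consists of the transition kernels $\tP$ such that $\tP\le e^\epsilon\hP_t$ on known transitions and each row $\tP(\cdot|x)$ puts mass at most $\kappa_t(x)$ on unknown ones. It is nonempty, since the empirical rows $k_t(x,\cdot)/k_t(x)$ qualify and unvisited rows are unconstrained. With $\hmu_t=\mu^{\hP_t,\pi_t}$, set
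\begin{equation}\label{eq:nu}
\gamma_t=\frac1T+\sum_x\hmu_t(x)\kappa_t(x),\qquad\nu_t(s)=\hmu_t(s)+\gamma_t,\qquad\nu_t(s,a)=\nu_t(s)\pi_t(a|s).
\end{equation}

\subsection{Loss estimator}
The losses of an episode are used only if all learning rates are small enough. Let
\begin{equation}\label{eq:Y}
\alpha_t=\min_{s,a}\nu_t(s)\Lambda_t(s,a),\qquad Y_t=\ind\{\alpha_t\ge M\},
\end{equation}
and let $x_t^\dagger$ attain the minimum. Episode $t$ is \emph{regular} if $Y_t=1$ and \emph{idle} otherwise. Idle episodes lower the learning rate at $x_t^\dagger$. They adapt the virtual episodes of \citet{dann2023}.

We \emph{truncate} the trajectory at its first unknown transition $(x,s')$, if there is one, by replacing $s'$ with $\bot$ and deleting what follows. (The counts above use the full trajectory.) Let $\ind_t(y)$ indicate that the truncated trajectory contains $y$, and let $s_t'(y)$ be the successor of $y$ in it. With $\bQ_t=Q^{\hP_t,\pi_t}(\cdot;m_t)$ and $\bV_t=V^{\hP_t,\pi_t}(\cdot;m_t)$, define
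\begin{align}
\delta_t(y)&=\ind_t(y)\big(\ell_t(y)+\bV_t(s_t'(y))-\bQ_t(y)\big),\qquad
\hQ_t(x)=\bQ_t(x)+\sum_y\frac{\hmu_t(y|x)}{\nu_t(y)}\delta_t(y),\label{eq:hQ}\\
m_{t+1}(y)&=m_t(y)+Y_t\ind_t(y)\big(\ell_t(y)-m_t(y)\big).\label{eq:m}
\end{align}
Note that $m_t(y)\in[0,1]$ and $|\delta_t(y)|\le H\ind_t(y)$.

\subsection{Learning rates and bonus}
We measure the size of an update by
\[
z_t(s,a)=Y_t\,\nu_t(s,a)\big(\hQ_t(s,a)-\langle\pi_t,\hQ_t\rangle_s\big),\qquad\zeta_t(s,a)=z_t(s,a)^2+\frac{|z_t(s,a)|}H .
\]
The quadratic part accounts for the FTRL stability term, and the linear part for the motion of the policy. Let
\[
\omega_t(s,a)=\begin{cases}\dfrac{\zeta_t(s,a)}{\nu_t(s)\Lambda_t(s,a)}&\text{if $t$ is regular,}\\[2ex]\dfrac{\alpha_t}M\,\ind\{(s,a)=x_t^\dagger\}&\text{if $t$ is idle,}\end{cases}
\qquad\omega_t(s)=\sum_a\omega_t(s,a),\qquad\Omega_t=\sum_s\omega_t(s),
\]
and update
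\begin{equation}\label{eq:Lambda}
\Lambda_{t+1}(s,a)=\Lambda_t(s,a)+\frac{\omega_t(s,a)+\omega_t(s)/A}{\iota\,\nu_t(s)} .
\end{equation}
A \emph{stretch} is a maximal interval of consecutive regular episodes during which the counts $k_t$ do not change. Let $\chi_t=1$ if $t$ is the first episode of a stretch, and $\chi_t=0$ otherwise. The bonus is
\begin{align}
\theta_t&=\frac{\Omega_t}{SA}+10S\gamma_tY_t+\chi_t,\qquad b_t(s,a)=\frac{4\omega_t(s)+A\theta_t}{\nu_t(s)}+\frac{\theta_t}{\nu_t(s,a)},\label{eq:b}\\
B_t(x)&=b_t(x)+\max_{\tP\in\calP_t}\sum_{s'}\tP(s'|x)W_t(s'),\qquad W_t(s)=\langle\pi_t,B_t\rangle_s,\quad W_t(s_H)=0.\label{eq:B}
\end{align}
Recursion \eqref{eq:B} is that of \citet{luo2021} without the dilation factor, whose role is taken over by $\theta_t$.

\section{Sketch of Regret Analysis}
This section states the five lemmas from which the theorems follow. The appendices contain the complete proofs.

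Call episode $t$ \emph{accurate} if, for every known $(x,s')$ and for every $x$ respectively,
\begin{equation}\label{eq:acc}
\Big|\ln\frac{\hP_t(s'|x)}{P(s'|x)}\Big|\le\epsilon_t(x,s'):=\epsilon\sqrt{\frac N{k_t(x,s')}},\qquad\sum_{s':\,(x,s')\text{ unknown}}P(s'|x)\le\kappa_t(x).
\end{equation}
Let $T'$ be the largest $t\le T$ such that episodes $1,\dots,t$ are all accurate. Both $Y_t$ and the event $\{t\le T'\}$ are determined before episode $t$. Let $P_t^\circ$ be $P$ with its unknown transitions set to zero, and let $Q_t^\circ=Q^{P_t^\circ,\pi_t}(\cdot;\ell_t)$. The truncated trajectory has the law induced by $P^\circ_t$ and $\pi_t$.

Fix $\pi$, and let $u(a|s)=(1-\frac1T)\pi(a|s)+\frac1{AT}$. Define
\begin{align*}
\regterm&=\sum_{t\le T'}\sum_s\mu^u(s)\langle\pi_t-u,Y_t\hQ_t-B_t\rangle_s,\\
\biasterm&=\sum_{t\le T'}Y_t\sum_s\mu^u(s)\langle\pi_t-u,Q_t^\circ-\hQ_t\rangle_s,\\
\Phi_t&=\sum_{s,a}\mu^u(s)\frac{\pi_t(a|s)+u(a|s)}{\nu_t(s,a)} .
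\end{align*}

\begin{lemma}\label{lem:decomp}
$\Reg(\pi)$ is at most
\[
\E\Big[\regterm+\biasterm-\sum_{t\le T'}V^u(s_0;b_t)\Big]+\E\Big[\sum_{t\le T'}\big(W_t(s_0)+2H\gamma_t+H(1-Y_t)\big)\Big]+2H^2 .
\]
\end{lemma}

The mismatch coefficient $\Phi_t$ can be very large. It cancels between the next two lemmas, which together bound the first expectation by $HA\iota$.

\begin{lemma}\label{lem:ftrlreg}
$\regterm\le HA\iota+\sum_{t\le T'}\big(V^u(s_0;b_t)-\frac34\theta_t\Phi_t\big)$.
\end{lemma}

\begin{lemma}\label{lem:bias}
$\E[\biasterm]\le\frac34\E\big[\sum_{t\le T'}\theta_t\Phi_t\big]$.
\end{lemma}

The second expectation in Lemma~\ref{lem:decomp} does not involve the comparator. This is why $\calC(\pi)$ does not appear in our bound.

\begin{lemma}\label{lem:bonus}
With $Z(x)=\E[\sum_{t\le T'}\zeta_t(x)]$,
\[
\E\Big[\sum_{t\le T'}\big(W_t(s_0)+2H\gamma_t+H(1-Y_t)\big)\Big]\lesssim\iota\sum_x\sqrt{Z(x)}+R .
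\]
\end{lemma}

\begin{lemma}\label{lem:moment}
In every regular episode $t\le T'$,
\begin{align}
\E_t[\zeta_t(s,a)]&\lesssim H^2\mu^{\pi_t}(s)\pi_t(a|s)(1-\pi_t(a|s))+H^3S\gamma_t\quad\text{for all }(s,a),\label{eq:mom1}\\
\sum_x\E_t[\zeta_t(x)]&\lesssim H\iota\,\E_t\Big[\sum_y\ind_t(y)(\ell_t(y)+m_t(y))\Big]+H^3S^2A\gamma_t .\label{eq:mom2}
\end{align}
\end{lemma}

\paragraph{Final regret bounds} Lemmas~\ref{lem:decomp}--\ref{lem:bonus} give, for every $\pi$,
\begin{equation}\label{eq:master}
\Reg(\pi)\lesssim\iota\sum_x\sqrt{Z(x)}+R .
\end{equation}
Inserting \eqref{eq:mom2} yields the adversarial bounds. Inserting \eqref{eq:mom1} and self-bounding yields the stochastic bound. Appendix~\ref{app:final} carries out both steps.

\section{Conclusion}
In tabular MDPs with unknown transitions, local policy updates can be minimax optimal while adapting to small losses, to individual gaps and to corruption. Several questions remain. The additive term $R$ is large, because our model must be very accurate before it is used. The gap-dependent term carries $\iota^2$ where $\ln T$ may be possible. Finally, as in \citet{dann2023}, the stochastic guarantee requires a unique optimal action in each state.

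\appendix

\section{Additional Definitions}
We drop the index $t$ whenever one episode is fixed. Let
\[
\mu_t^\circ=\mu^{P_t^\circ,\pi_t},\qquad\nu_t^\circ(y)=\mu_t^\circ(y)+\gamma_t\pi_t(y),
\]
and recall that $\nu_t(y)=\hmu_t(y)+\gamma_t\pi_t(y)$. For $x=(s,a)$, let
\[
\adv_t(x)=\bQ_t(x)-\bV_t(s),\qquad c_t(x,y)=\pi_t(x)\big(\hmu_t(y|x)-\hmu_t(y|s)\big),\qquad g_t(x,y)=\frac{\nu_t(s)c_t(x,y)}{\nu_t(y)} .
\]
In a regular episode, \eqref{eq:hQ} gives
\begin{equation}\label{eq:z}
z_t(x)=\nu_t(x)\adv_t(x)+\sum_yg_t(x,y)\delta_t(y).
\end{equation}
The number $c_t(x,y)$ is a difference of two numbers in $[0,\hmu_t(y|s)]$. Moreover $\hmu_t(y|s)\le\pi_t(y)$ and $\hmu_t(s)\hmu_t(y|s)\le\hmu_t(y)$. Hence
\begin{equation}\label{eq:g}
|c_t(x,y)|\le\pi_t(y),\qquad|g_t(x,y)|\le1 .
\end{equation}
By induction on $t$, the FTRL losses and $\Lambda_t$ are bounded by deterministic constants, and $\pi_t$ is bounded below by a positive deterministic constant. All expectations below are therefore finite.

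\section{Concentration Bounds}
\begin{lemma}\label{lem:conc}
$\Pr(T'<T)\le1/T$.
\end{lemma}
\begin{proof}
Generate the successive transitions out of each $x$ from an i.i.d.\ sequence. Fix $x$, $s'$ and $k\le T$. Let $X$ count $s'$ among the first $k$ terms, and let $q=kP(s'|x)$. By Bernstein's inequality, $|X-q|\le\sqrt{6q\iota}+2\iota$ with probability at least $1-2e^{-3\iota}$. The union bound over $(x,s',k)$ costs at most $2S^2ATe^{-3\iota}\le1/T$. Off the failure event, AM-GM gives
\[
|X-q|\le\frac{\eta q}4+\frac{9\iota}\eta\qquad\text{for all }\eta\in(0,1].
\]
If $X\ge N$, take $\eta=\epsilon\sqrt{N/X}=6\sqrt{\iota/X}$. Then $|X-q|\le\frac\eta4(X+q)$, so $|\ln(X/q)|\le\eta$. If $X<N$, take $\eta=\epsilon$. Then $q\le N+\frac\epsilon4(q+N)$, so $q\le2N$. These two facts imply \eqref{eq:acc} for all $t$.
\end{proof}

Let $t\le T'$. We will repeatedly use three consequences of \eqref{eq:acc}. First, $P\in\calP_t$. Second, a path made of known transitions has probabilities under $P_t^\circ$ and $\hP_t$ that agree within a factor $e^{H\epsilon}\le2$. Third, the trajectory is truncated with probability at most $\sum_x\mu_t^\circ(x)\kappa_t(x)\le2\gamma_t$.

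\begin{lemma}\label{lem:gamma}
$\E[\sum_{t\le T'}\gamma_t]\lesssim S^2AN\iota\lesssim H^6S^6A^6\iota^2$.
\end{lemma}
\begin{proof}
For $t\le T'$ we have $\hmu_t(x)\le2\mu^\circ_t(x)\le2\mu^{\pi_t}(x)=2\E_t[n_{t+1}(x)-n_t(x)]$. Also $\kappa_t(x)\le\min\{1,4SN/n_t(x)\}$. The expectation is thus at most $1+2SA(1+\sum_{n=1}^T4SN/n)$.
\end{proof}

\section{Difference Lemmas}
\begin{lemma}\label{lem:dom}
For every $t$, all pairs $x,y$ and all $\tP\in\calP_t$,
\begin{gather}
\nu_t(x)\hmu_t(y|x)\le\nu_t(y),\qquad\nu_t^\circ(x)\mu_t^\circ(y|x)\le\nu_t^\circ(y),\label{eq:dom1}\\
\nu_t(x)\mu^{\tP,\pi_t}(y|x)\le3\nu_t(y),\qquad\mu^{\tP,\pi_t}(y)\le2\nu_t(y).\label{eq:dom2}
\end{gather}
\end{lemma}
\begin{proof}
The three conditional bounds are trivial unless $h(y)>h(x)$. In that case $\mu^{K,\pi_t}(y|x)\le\pi_t(y)$ for every sub-kernel $K$. Together with $\mu^{K,\pi_t}(x)\mu^{K,\pi_t}(y|x)\le\mu^{K,\pi_t}(y)$, this gives \eqref{eq:dom1}.

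Splitting the paths from $x$ to the state of $y$ at their first unknown transition gives
\[
\mu^{\tP,\pi_t}(y|x)\le2\hmu(y|x)+2\pi_t(y)\sum_{x'}\hmu(x'|x)\kappa(x').
\]
Hence $\hmu(x)\mu^{\tP,\pi_t}(y|x)\le2\nu(y)$. Adding $\gamma\pi_t(x)\mu^{\tP,\pi_t}(y|x)\le\nu(y)$ proves the first bound in \eqref{eq:dom2}. The same splitting for paths from $s_0$ proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
The policies $u$ and $\pi$ can be coupled to act identically throughout an episode with probability at least $1-H/T$. Thus $\Reg(\pi)\le\Reg(u)+H^2$. By Lemma~\ref{lem:conc}, the episodes after $T'$ contribute at most $H$ to $\Reg(u)$.

Fix $t\le T'$. Let $J(x)=Y_tQ_t^\circ(x)-B_t(x)$, $J(s)=\langle\pi_t,J\rangle_s$ and $J(s_H)=0$. Since $\ell_t\ge0$, $P_t^\circ\le P$ and $P\in\calP_t$,
\[
J(x)\le\ell_t(x)-b_t(x)+\sum_{s'}P(s'|x)J(s').
\]
Multiply by $\mu^u(x)$, sum over $x$ and rearrange to get
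\[
J(s_0)-V^u(s_0;\ell_t)\le\sum_s\mu^u(s)\langle\pi_t-u,J\rangle_s-V^u(s_0;b_t).
\]
Truncation has probability at most $2\gamma_t$, so
\[
V^{\pi_t}(s_0;\ell_t)\le V^{P_t^\circ,\pi_t}(s_0;\ell_t)+2H\gamma_t\le J(s_0)+W_t(s_0)+H(1-Y_t)+2H\gamma_t .
\]
Combine the last two displays and sum over $t\le T'$.
\end{proof}

\section{FTRL Regret Bounds}
In this section $\psi_t(p)=\sum_a\Lambda_t(a)\ln\frac1{p(a)}$, where $\Lambda_t(a)>0$ is nondecreasing in $t$. The point $p_t$ minimizes $\langle p,\sum_{\tau<t}f_\tau\rangle+\psi_t(p)$ over $\triangle(\calA)$. We write $v_t(a)=p_t(a)f_t(a)/\Lambda_t(a)$. The first lemma is standard.

\begin{lemma}\label{lem:ftrl}
If $|v_t(a)|\le\frac12$ for all $t\le n$ and all $a$, then for every $u\in\triangle(\calA)$,
\[
\sum_{t\le n}\langle p_t-u,f_t\rangle\le\psi_{n+1}(u)+\sum_{t\le n}\sum_a\Lambda_t(a)v_t(a)^2 .
\]
\end{lemma}
\begin{proof}
Let $\Psi_t$ be the minimum value in the definition of $p_t$. At any $p\in\triangle(\calA)$, the objective exceeds $\Psi_t$ by the Bregman divergence $\sum_a\Lambda_t(a)(q_a-1-\ln q_a)$, where $q_a=p(a)/p_t(a)$. Since $\psi_{t+1}\ge\psi_t$,
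\[
\Psi_{t+1}-\Psi_t\ge\sum_a\Lambda_t(a)\min_{q>0}\big(qv_t(a)+q-1-\ln q\big)=\sum_a\Lambda_t(a)\ln(1+v_t(a)).
\]
The right side is at least $\langle p_t,f_t\rangle-\sum_a\Lambda_t(a)v_t(a)^2$. Sum over $t$, and use $\Psi_1\ge0$ and $\Psi_{n+1}\le\sum_{t\le n}\langle u,f_t\rangle+\psi_{n+1}(u)$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $0\le r\le\frac1{20\sqrt A}$. Suppose that for all $a$,
\[
|v_t(a)|\le r,\qquad\Lambda_{t+1}(a)\le(1+r)\Lambda_t(a),\qquad\sum_b\Lambda_t(b)\le2A\Lambda_t(a).
\]
Then $|\ln(p_{t+1}(a)/p_t(a))|\le8\sqrt A\,r$ for all $a$.
\end{lemma}
\begin{proof}
Write $p_a,\Lambda_a,v_a$ for the values at time $t$, and use primes for time $t+1$. The optimality conditions give $\Lambda_a'/p_a'=\Lambda_a/p_a+f_t(a)-\lambda$ for some scalar $\lambda$. With $w_a=\lambda p_a/\Lambda_a$, this reads
\begin{equation}\label{eq:ratio}
\frac{p_a'}{p_a}=\frac{\Lambda_a'/\Lambda_a}{1+v_a-w_a},
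\end{equation}
and the denominator is positive. Let $w=\max_a|w_a|$. For every $a$, Cauchy--Schwarz and the third hypothesis give
\[
\sum_b\frac{p_b^2}{\Lambda_b}\ge\max\Big\{\frac{p_a^2}{\Lambda_a},\frac1{2A\Lambda_a}\Big\}\ge\frac{p_a}{\sqrt{2A}\,\Lambda_a}.
\]
Therefore $w\le\sqrt{2A}\sum_bp_b|w_b|$.

If $\lambda\ge0$, then $1=\sum_ap_a'\ge\sum_ap_a(1-v_a+w_a)$, so $\sum_ap_a|w_a|\le r$. If $\lambda<0$, then $1\le\frac{1+r}{1-r}\sum_a\frac{p_a}{1+|w_a|}$, so $\sum_a\frac{p_a|w_a|}{1+|w_a|}\le2r$. In both cases $w\le2\sqrt{2A}\,r(1+w)$, which implies $w\le4\sqrt A\,r$. Thus $|v_a-w_a|\le5\sqrt A\,r\le\frac14$, and \eqref{eq:ratio} gives $|\ln(p_a'/p_a)|\le r+\frac43\cdot5\sqrt A\,r\le8\sqrt A\,r$.
\end{proof}

\section{Analysis for the FTRL Regret (Lemma~\ref{lem:ftrlreg})}
\begin{lemma}\label{lem:size}
The following hold for all $t\le T$ and all $x=(s,a)$.
\begin{enumerate}
\item[(a)] $|z_t(x)|\le4H^2$, $\ \omega_t(x)\le1$, and $\theta_t/\alpha_t\le21HS/M$.
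\item[(b)] $0\le\nu_t(x)B_t(x)\le18SA\theta_t$ and $W_t(s_0)\le12SA\theta_t$.
\item[(c)] $\Lambda_{t+1}(x)/\Lambda_t(x)-1\le2SA\theta_t/\alpha_t\le1$, $\ \sum_b\Lambda_t(s,b)\le2A\Lambda_t(x)$, and $\ln\Lambda_{T+1}(x)\le2\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\gamma_t\le1+H\le2H$. By \eqref{eq:z} and \eqref{eq:g}, $|z_t(x)|\le(1+2H)H+H^2\le4H^2$. Hence $\zeta_t(x)\le20H^4\le M$, and $\omega_t(x)\le1$ in both kinds of episode. In a regular episode, $\theta_t\le2+20HS\le21HS$ and $\alpha_t\ge M$. In an idle episode, $\theta_t=\alpha_t/(SAM)$.

(b) The constraints defining $\calP_t$ act on each row separately, so $B_t=Q^{\tP,\pi_t}(\cdot;b_t)$ for some $\tP\in\calP_t$. By \eqref{eq:b}, $\sum_y\nu_t(y)b_t(y)\le4\Omega_t+2SA\theta_t\le6SA\theta_t$. Now apply \eqref{eq:dom2}.

(c) The relative increment in \eqref{eq:Lambda} is at most $2\Omega_t/\alpha_t\le2SA\theta_t/\alpha_t$, which is at most $1$ by (a). The increments at $s$ sum to $2\omega_t(s)/(\iota\nu_t(s))$, and each is at least a $\frac1{2A}$ fraction of that sum. This gives the second claim. Finally, each increment is at most $2T$, so $\Lambda_{T+1}(x)\le1+2T^2\le(SAT)^2$.
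\end{proof}

Adding a constant to a loss vector changes neither the FTRL iterates nor the regret. At state $s$ we may therefore take the losses to be $f_t(a)=z_t(s,a)/\nu_t(s,a)-B_t(s,a)$. By Lemma~\ref{lem:size}, and because $z_t=0$ in idle episodes,
\begin{equation}\label{eq:v}
|v_t(a)|\le\frac{|z_t(s,a)|+18SA\theta_t}{\nu_t(s)\Lambda_t(s,a)}\le\frac{4H^2+378HS^2A}M\le\frac1{250SA}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ftrlreg}]
Apply Lemma~\ref{lem:ftrl} at state $s$ with $n=T'$. Since $\ln\frac1{u(a|s)}\le\iota$, the penalty term is at most
\[
\iota\sum_a\Lambda_{T'+1}(s,a)=A\iota+\sum_{t\le T'}\frac{2\omega_t(s)}{\nu_t(s)} .
\]
By \eqref{eq:v} and Lemma~\ref{lem:size}(a), the stability term of episode $t$ is at most
\[
\sum_a\frac{2z_t(s,a)^2+648S^2A^2\theta_t^2}{\nu_t(s)^2\Lambda_t(s,a)}\le\frac{2\omega_t(s)}{\nu_t(s)}+\frac{A\theta_t}{\nu_t(s)}\cdot\frac{648S^2A^2\theta_t}{\alpha_t}\le\frac{2\omega_t(s)+A\theta_t/4}{\nu_t(s)} .
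\]
Now weight by $\mu^u(s)$ and sum over $s$. We have $\sum_s\mu^u(s)=H$ and $\sum_s\mu^u(s)A/\nu_t(s)\le\Phi_t$. The lemma follows because \eqref{eq:b} gives
\[
V^u(s_0;b_t)=\sum_s\mu^u(s)\frac{4\omega_t(s)}{\nu_t(s)}+\theta_t\Phi_t .\qedhere
\]
\end{proof}

The next lemma ties the motion of the policy to the bonus.

\begin{lemma}\label{lem:move}
In every regular episode $t<T$,
\[
\rho_t:=\max_x\Big|\ln\frac{\pi_{t+1}(x)}{\pi_t(x)}\Big|\le\min\Big\{16HSA^{3/2}\theta_t,\ \frac1{7H}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $r=\min\{2HSA\theta_t,\frac1{250SA}\}$. Since $|z_t|\le H\zeta_t$,
\[
\frac{|z_t(s,a)|}{\nu_t(s)\Lambda_t(s,a)}\le H\omega_t(s,a)\le HSA\theta_t .
\]
Together with \eqref{eq:v} and $\alpha_t\ge M$, this gives $|v_t(a)|\le r$. Parts (a) and (c) of Lemma~\ref{lem:size} give the other hypotheses of Lemma~\ref{lem:stab}. Hence $\rho_t\le8\sqrt A\,r$, and the claim follows from $H\le S$.
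\end{proof}

\section{Analysis for the Bias (Lemma~\ref{lem:bias})}
Define
\[
D_t(x,y)=\frac{\mu_t^\circ(y|x)}{\nu_t^\circ(y)}-\frac{\hmu_t(y|x)}{\nu_t(y)},\qquad F_t(y)=\sum_{x=(s,a)}\mu^u(s)\big(\pi_t(x)-u(x)\big)D_t(x,y).
\]
Both are determined before episode $t$. The quantity $D_t$ plays the role of $1/\mu_t-1/\nu_t$ in Section~\ref{sec:idea1}.

\begin{lemma}\label{lem:F}
If $t\le T'$, then $\sum_y|F_t(y)|\le\frac12\Phi_t$. If in addition $t$ and $t+1$ lie in the same stretch, then $\sum_y|F_{t+1}(y)-F_t(y)|\le\frac14\theta_t\Phi_t$.
\end{lemma}
\begin{proof}
Freeze $\hP_t$, $P_t^\circ$ and $\kappa_t$, which are constant on a stretch, and treat the entries of the policy as formal variables $p$. Then $\hmu(y|x)$, $\mu^\circ(y|x)$, $\gamma$, $\nu(y)$ and $\nu^\circ(y)$ are polynomials in $p$ with nonnegative coefficients. The first two have degree at most $H-1$, and the last two have degree at most $H+1$. Write
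\[
D(x,y)=\frac{\mu^\circ(y|x)\nu(y)-\hmu(y|x)\nu^\circ(y)}{\nu^\circ(y)\nu(y)} .
\]
By \eqref{eq:acc}, corresponding coefficients of $\mu^\circ(y|x)$ and $\hmu(y|x)$ agree within a factor $e^{H\epsilon}$. So do those of $\nu(y)$ and $\nu^\circ(y)$. The coefficients of the two products in the numerator therefore agree within a factor $e^{2H\epsilon}\le1+3H\epsilon$.

Let $q_j(p)$ be the nonzero terms of the polynomial $\hmu(y|x)\nu^\circ(y)$, and let $w_j=q_j/(\nu^\circ(y)\nu(y))$. We have shown that
\[
D(x,y)=\sum_jc_jw_j(p),\qquad|c_j|\le3H\epsilon,
\]
where the $c_j$ do not depend on $p$. By \eqref{eq:dom1}, $\sum_jw_j(\pi_t)=\hmu_t(y|x)/\nu_t(y)\le1/\nu_t(x)$. Hence $|F_t(y)|\le3H\epsilon\Phi_t$, and the first claim follows from $3HSA\epsilon\le\frac12$.

When $p$ moves from $\pi_t$ to $\pi_{t+1}$, a polynomial of degree $d$ with nonnegative coefficients changes by a factor in $[e^{-d\rho_t},e^{d\rho_t}]$. The numerator of $w_j$ has degree at most $2H$, and its denominator has degree at most $2H+2$. Thus $w_j(p)$ and $p(x)w_j(p)$ change by factors in $[e^{-7H\rho_t},e^{7H\rho_t}]$. Since $7H\rho_t\le1$, their relative changes are at most $14H\rho_t$. Therefore $|F_{t+1}(y)-F_t(y)|\le42H^2\epsilon\rho_t\Phi_t$. Summing over $y$ and using Lemma~\ref{lem:move},
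\[
\sum_y|F_{t+1}(y)-F_t(y)|\le672H^3S^2A^{5/2}\epsilon\,\theta_t\Phi_t\le\tfrac14\theta_t\Phi_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix a regular episode $t\le T'$, and let $\err(y)=\sum_{s'}(P^\circ(s'|y)-\hP(s'|y))\bV(s')$. The definition of $\delta$ and the Bellman equations for $Q^\circ$ and $\bQ$ give
\[
\E_t[\delta(y)]=\mu^\circ(y)\,(\ell-m+\err)(y),\qquad Q^\circ(x)-\bQ(x)=\sum_y\mu^\circ(y|x)\,(\ell-m+\err)(y).
\]
Hence $Q^\circ(x)-\E_t[\hQ(x)]=\sum_y\Gamma(x,y)(\ell-m+\err)(y)$, where
\[
\Gamma(x,y)=\mu^\circ(y|x)-\frac{\hmu(y|x)\mu^\circ(y)}{\nu(y)}=\frac{\gamma\pi_t(y)\mu^\circ(y|x)}{\nu^\circ(y)}+\mu^\circ(y)D(x,y).
\]
We split $Q^\circ(x)-\E_t[\hQ(x)]$ as
\[
\underbrace{\sum_y\frac{\gamma\pi_t(y)\mu^\circ(y|x)}{\nu^\circ(y)}(\ell-m)(y)}_{\term_1(x)}+\underbrace{\sum_y\Gamma(x,y)\err(y)}_{\term_2(x)}+\underbrace{\sum_yD(x,y)\mu^\circ(y)(\ell-m)(y)}_{\term_3(x)} .
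\]

\paragraph{Bounding $\term_1$.} By $\nu(x)\le2\nu^\circ(x)$ and \eqref{eq:dom1},
\[
\nu(x)|\term_1(x)|\le2\gamma\sum_y\pi_t(y)\le2S\gamma .
\]

\paragraph{Bounding $\term_2$.} This term is a product of two model errors. Let $\hE$ be the expectation over a trajectory drawn from $\hP_t$ and $\pi_t$, and let $\ind(y)$ indicate that it visits $y$. Let $\Xi$ be the sum of $\epsilon_t$ over the known transitions that it makes, so that $\Xi\le H\epsilon\le1$. Apply \eqref{eq:acc} path by path, using $|e^w-1|\le2|w|$ for $|w|\le1$. This gives
\[
\hmu(x)\,|\mu^\circ(y|x)-\hmu(y|x)|\le2\hE[\Xi\,\ind(y)],\qquad|\mu^\circ(y)-\hmu(y)|\le2\hE[\Xi\,\ind(y)].
\]
We also have $|\mu^\circ(y|x)-\hmu(y|x)|\le\pi_t(y)$, because the difference vanishes unless $h(y)>h(x)$. By \eqref{eq:dom1},
\[
\nu(x)|\Gamma(x,y)|\le\nu(x)|\mu^\circ(y|x)-\hmu(y|x)|+|\nu(y)-\mu^\circ(y)|\le4\hE[\Xi\,\ind(y)]+2\gamma\pi_t(y).
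\]
Next, summing over the known successors of $y$,
\[
\sum_{s'}\hP(s'|y)\epsilon_t(y,s')^2=\epsilon^2\sum_{s'}\frac N{k_t(y)}\le\epsilon^2\kappa(y).
\]
By Cauchy--Schwarz, it follows that $\hE[\Xi^2]\le H\epsilon^2\gamma$ and $|\err(y)|\le2H\epsilon\sqrt{\kappa(y)}\le1$. The latter gives $\hE[(\sum_y\ind(y)|\err(y)|)^2]\le4H^3\epsilon^2\gamma$. One more application of Cauchy--Schwarz yields
\[
\nu(x)|\term_2(x)|\le4\hE\Big[\Xi\sum_y\ind(y)|\err(y)|\Big]+2S\gamma\le8H^2\epsilon^2\gamma+2S\gamma\le3S\gamma .
\]
The first two terms together therefore satisfy
\begin{equation}\label{eq:t12}
\sum_s\mu^u(s)\langle\pi_t-u,\term_1+\term_2\rangle_s\le5S\gamma_t\Phi_t .
\end{equation}

\paragraph{Bounding $\term_3$.} By \eqref{eq:m},
\begin{equation}\label{eq:t3}
\sum_s\mu^u(s)\langle\pi_t-u,\term_3\rangle_s=\E_t\Big[\sum_yF_t(y)\big(m_{t+1}(y)-m_t(y)\big)\Big].
\end{equation}
The event $\{t\le T',Y_t=1\}$ is determined before episode $t$. After summing over $t$ and taking expectations, we may thus remove $\E_t$ and bound the sum pathwise. Let $\{t_1,\dots,t_2\}$ be the intersection of a stretch with $[T']$. Suppressing $y$, summation by parts gives
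\[
\sum_{t=t_1}^{t_2}F_t(m_{t+1}-m_t)=F_{t_1}(m_{t_2+1}-m_{t_1})+\sum_{t=t_1}^{t_2-1}(F_{t+1}-F_t)(m_{t_2+1}-m_{t+1}).
\]
Each difference of $m$'s lies in $[-1,1]$. By Lemma~\ref{lem:F}, the sum over all $y$ and all stretches is at most $\sum_{t\le T'}(\frac12\chi_t+\frac14\theta_t)\Phi_t$. Combining this with \eqref{eq:t12}, \eqref{eq:t3} and the definition of $\theta_t$,
\[
\E[\biasterm]\le\E\Big[\sum_{t\le T'}\big(5S\gamma_tY_t+\tfrac12\chi_t+\tfrac14\theta_t\big)\Phi_t\Big]\le\tfrac34\E\Big[\sum_{t\le T'}\theta_t\Phi_t\Big].\qedhere
\]
\end{proof}

\section{Bounding the Bonus (Lemmas~\ref{lem:bonus} and~\ref{lem:moment})}
\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
By Lemma~\ref{lem:size}(b), $W_t(s_0)\lesssim\Omega_t+S^2A\gamma_t+SA\chi_t$. By Lemma~\ref{lem:gamma}, the terms involving $\gamma_t$ contribute $O(R)$.

An idle episode multiplies $\Lambda_t(x_t^\dagger)$ by at least $1+\frac1{\iota M}$. By Lemma~\ref{lem:size}(c), there are at most $4SAM\iota^2$ idle episodes, and each has $\Omega_t\le1$. The counts $k_t$ change at most $SA(1+\log_2T)$ times, so $\sum_t\chi_t\lesssim SAM\iota^2$. Idle episodes and the terms $SA\chi_t$ thus contribute $O(S^2A^2M\iota^2)=O(R)$.

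In a regular episode, \eqref{eq:Lambda} and Lemma~\ref{lem:size}(c) give, for $x=(s,a)$,
\[
\frac{\zeta_t(x)}{\nu_t(s)^2\Lambda_t(x)^2}\le\iota\Big(\frac{\Lambda_{t+1}(x)}{\Lambda_t(x)}-1\Big)\le2\iota\ln\frac{\Lambda_{t+1}(x)}{\Lambda_t(x)} .
\]
The right side sums over $t$ to at most $4\iota^2$. By Cauchy--Schwarz,
\[
\sum_{t\le T'}Y_t\omega_t(x)\le2\iota\Big(\sum_{t\le T'}\zeta_t(x)\Big)^{1/2}.
\]
Sum over $x$ and apply Jensen's inequality.
\end{proof}

For the rest of this section, fix a regular episode $t\le T'$. As above, $\hE$ refers to a trajectory drawn from $\hP_t$ and $\pi_t$, with visit indicators $\ind(\cdot)$. Sums over $y$ are restricted to $\hmu(y)>0$. For $x=(s,a)$, define
\[
\sigma_x=\ind(x)-\pi_t(x)\ind(s),\qquad\hg(x,y)=\hE[\sigma_x\mid\ind(y)=1]\in[-1,1].
\]
The following is the form of Chang's inequality mentioned in Section~\ref{sec:idea2}.

\begin{lemma}\label{lem:chang}
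$\sum_x\hg(x,y)^2\le2\ln(1/\hmu(y))$ and $\sum_x|\hg(x,y)|\le2H$.
\end{lemma}
\begin{proof}
Fix a vector $w$ indexed by pairs. The variable $\sum_xw(x)\sigma_x$ is the sum, over the visited pairs $(s,a)$, of the martingale differences $w(s,a)-\langle\pi_t,w\rangle_s$. Given $s$, such a difference ranges over an interval of length at most $2\|w(s,\cdot)\|_2$. No state is visited twice, so Hoeffding's lemma gives $\hE\exp(\sum_xw(x)\sigma_x)\le\exp(\|w\|_2^2/2)$. By Jensen's inequality, the left side is at least $\hmu(y)\exp(\sum_xw(x)\hg(x,y))$. Taking $w=\hg(\cdot,y)$ proves the first claim. The second follows from $\sum_x|\sigma_x|\le2H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\varphi(z)=z^2+|z|/H$, so that $\zeta=\varphi(z)$. We regard $\delta$ and $z$ as functions of the truncated trajectory, and evaluate them on model trajectories as well. The bound $|z(x)|\le4H^2$ holds for every trajectory.

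\paragraph{Passing to the model.} A trajectory that is not truncated is at most twice as likely under $P^\circ_t$ as under $\hP_t$. Truncation has probability at most $2\gamma$. Hence $\E_t[\varphi(z(x))]\le2\hE[\varphi(z(x))]+40H^4\gamma$.

By the Markov property, $\hmu(y)\hg(x,y)=\hmu(s)c(x,y)$; both sides vanish if $h(y)<h(x)$. With \eqref{eq:g}, this gives
\[
|g(x,y)-\hg(x,y)|=\frac{\gamma\,|c(x,y)-\pi_t(y)\hg(x,y)|}{\nu(y)}\le\frac{2\gamma\pi_t(y)}{\nu(y)} .
\]
Define
\[
\hz(x)=\hmu(x)\adv(x)+\sum_y\hg(x,y)\delta(y).
\]
Then $|\hz(x)|\le2H^2$, and \eqref{eq:z} gives $\hE|z(x)-\hz(x)|\le H\gamma+2HS\gamma$. Since $\varphi$ is $9H^2$-Lipschitz on $[-4H^2,4H^2]$,
\begin{equation}\label{eq:transfer}
\E_t[\zeta(x)]\lesssim\hE[\hz(x)^2]+\frac1H\hE|\hz(x)|+H^3S\gamma .
\end{equation}

\paragraph{Second moments in the model.} Write $\delta(y)=\ind(y)(\ell-m)(y)+\xi(y)$, where
\[
\xi(y)=\ind(y)\Big(\bV(s'(y))-\sum_{s'}\hP(s'|y)\bV(s')\Big).
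\]
Under $\hE$ the variables $\xi(y)$ are orthogonal. Let $\var(y)=\hE[\xi(y)^2\mid\ind(y)=1]$. A trajectory contains at most $H$ pairs, so
\begin{equation}\label{eq:second}
\hE[\hz(x)^2]\le3\hmu(x)^2\adv(x)^2+3\sum_y\hmu(y)\hg(x,y)^2\phi(y),\qquad\phi(y)=H(\ell-m)(y)^2+\var(y).
\end{equation}
Note that $\phi(y)\le2H^2$. We use the law of total variance, as in \citet{azar2017}. We have
\[
\sum_y\ind(y)m(y)-\bV(s_0)=\sum_y\big(\ind(y)\adv(y)+\xi(y)\big),
\]
where all the terms $\ind(y)\adv(y)$ and $\xi(y)$ are orthogonal, and $\sum_y\ind(y)m(y)\in[0,H]$. The same argument applies to a trajectory started at any pair $x'$. With $\bL=\sum_y\hmu(y)(\ell+m)(y)$, we obtain
\begin{equation}\label{eq:ltv}
\sum_y\hmu(y)\big(\adv(y)^2+\var(y)\big)\le H\bL,\qquad\sum_y\hmu(y|x')\var(y)\le H^2 .
\end{equation}

\paragraph{Proof of \eqref{eq:mom1}.} Let $v=\hmu(s)\pi_t(x)(1-\pi_t(x))$. Then $\hE[\sigma_x^2]=v$ and $\hE|\sigma_x|=2v$. Since $|\adv(x)|\le H(1-\pi_t(x))$, we have $\hmu(x)|\adv(x)|\le Hv$. Recall that $\hg(x,y)=0$ for $h(y)<h(x)$. For $j\in\{1,2\}$ and any $f\ge0$, Jensen's inequality and the Markov property give
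\[
\sum_y\hmu(y)|\hg(x,y)|^jf(y)\le\hE\Big[|\sigma_x|^j\sum_{y:\,h(y)\ge h(x)}\ind(y)f(y)\Big]\le\hE\big[|\sigma_x|^j\big]\max_b\sum_y\hmu(y|s,b)f(y).
\]
Taking $j=2$ and $f=\phi$, and using \eqref{eq:second} and \eqref{eq:ltv}, we get $\hE[\hz(x)^2]\le9H^2v$. Taking $j=1$ and $f\equiv H$, we get $\hE|\hz(x)|\le3H^2v$. Insert both bounds into \eqref{eq:transfer} and use $\hmu(s)\le2\mu^{\pi_t}(s)$.

\paragraph{Proof of \eqref{eq:mom2}.} By \eqref{eq:ltv} and $(\ell-m)^2\le\ell+m$, we have $\sum_y\hmu(y)\phi(y)\le2H\bL$. Sum \eqref{eq:second} over $x$, and apply \eqref{eq:ltv}, Lemma~\ref{lem:chang} and the inequality $p\ln\frac1p\le p\ln T+\frac1T$. This gives
\[
\sum_x\hE[\hz(x)^2]\le3H\bL+6\sum_y\Big(\iota\hmu(y)+\frac1T\Big)\phi(y)\lesssim H\iota\bL+H^2SA\gamma .
\]
For the first moments, note that $\sum_y\hmu(y)\bQ(y)\le H\sum_y\hmu(y)m(y)$. It follows that
\[
\sum_x\hmu(x)|\adv(x)|\le2H\bL,\qquad\sum_y\hE|\delta(y)|\le\sum_y\hmu(y)\big(\ell(y)+2\bQ(y)\big)\le2H\bL .
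\]
By Lemma~\ref{lem:chang}, $\sum_x\hE|\hz(x)|\le6H^2\bL$. Finally, sum \eqref{eq:transfer} over $x$ and use $\hmu(y)\le2\mu^\circ(y)=2\E_t[\ind_t(y)]$.
\end{proof}

\section{Final Regret Bounds through Self-Bounding (Theorems~\ref{thm:main} and~\ref{thm:first})}\label{app:final}
Recall that $\zeta_t=0$ in idle episodes. When either bound of Lemma~\ref{lem:moment} is inserted into \eqref{eq:master}, the terms involving $\gamma_t$ contribute at most a constant times
\[
\iota SA\Big(H^3S\,\E\sum_{t\le T'}\gamma_t\Big)^{1/2}\lesssim H^{9/2}S^{9/2}A^4\iota^2\le R,
\]
by Lemma~\ref{lem:gamma}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the adversarial regime. Consider the successive episodes with $Y_t\ind_t(y)=1$. In each of them, $m_t(y)$ equals the loss at $y$ in the previous one, or zero in the first. Hence $\sum_{t\le T'}Y_t\ind_t(y)m_t(y)\le\sum_{t\le T'}Y_t\ind_t(y)\ell_t(y)$. Also $\E_t[\sum_y\ind_t(y)\ell_t(y)]\le V^{\pi_t}(s_0;\ell_t)$. By \eqref{eq:master}, Cauchy--Schwarz over $x$, and \eqref{eq:mom2},
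\begin{equation}\label{eq:learnerloss}
\Reg(\pi)\lesssim\Big(HSA\iota^3\,\E\sum_{t=1}^TV^{\pi_t}(s_0;\ell_t)\Big)^{1/2}+R .
\end{equation}
Since $V^{\pi_t}(s_0;\ell_t)\le H$, the first claim follows.

For the stochastic regime, insert \eqref{eq:mom1} into \eqref{eq:master}. If $a\ne\pi^\star(s)$, then $\mu^{\pi_t}(s)\pi_t(a|s)(1-\pi_t(a|s))\le\mu^{\pi_t}(s,a)$. If $a=\pi^\star(s)$, the same quantity is at most $\sum_{b\ne\pi^\star(s)}\mu^{\pi_t}(s,b)$. Let $G=\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)\bar n(s,a)$. Subadditivity of the square root and Cauchy--Schwarz give, for every $\pi$,
\begin{equation}\label{eq:visits}
\Reg(\pi)\lesssim H\iota\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{\bar n(s,a)}+R\le\sqrt{UG}+R .
\end{equation}
Taking $\pi=\pi^\star$ and using \eqref{eq:regime}, we find $G\lesssim\sqrt{UG}+R+\calC$. Therefore $G\lesssim U+R+\calC$. Substituting this into \eqref{eq:visits}, now for an arbitrary $\pi$, gives $\Reg(\pi)\lesssim U+\sqrt{U\calC}+R$.
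\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
We may assume $\Reg(\pi)\ge0$. The expectation in \eqref{eq:learnerloss} equals $L(\pi)+\Reg(\pi)$, so
\[
\Reg(\pi)\lesssim\sqrt{HSA\iota^3L(\pi)}+\sqrt{HSA\iota^3\Reg(\pi)}+R .
\]
Solving this inequality for $\Reg(\pi)$ proves the theorem.
\end{proof}

\end{document}
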